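# Convergence of the modified block Newton iteration without a spectral gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

The modified block Newton method (MBNM) of Lösche, Schwetlick and Timmermann is known to converge locally and cubically to an invariant subspace $\mathscr S$ of a symmetric matrix if $\mathscr S$ and $\mathscr S^\perp$ share no eigenvalue. We study the same undamped iteration without this assumption, taking the least-norm correction whenever a Newton system is singular but solvable. We give a necessary and sufficient condition on the spectrum for the method to be well defined and Q-cubically convergent on a whole neighborhood of $\mathscr S$. The limit is an invariant subspace with the same eigenvalues as $\mathscr S$. The condition always holds for the $q$ smallest or largest eigenvalues, even if the gap is zero. The admissible residual and the reduction factor of the residual are explicit and sharp. If exactly one eigenvalue is shared, at any position in the spectrum, the angle to the solution set tends to zero Q-quadratically for almost every nearby start. If a small gap is caused by a single pair of simple eigenvalues, then almost every start in a ball whose radius does not depend on this gap leads to cubic convergence, either to $\mathscr S$ or to the subspace with that pair exchanged.

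*Keywords:* Symmetric eigenvalue problem; Invariant subspace; Block Newton method; Multiple eigenvalues; Nonisolated solutions; Cubic convergence

## 1. Introduction

The subject of this paper is Newton's method for an invariant subspace of a symmetric matrix when the wanted eigenvalues are not separated from the remaining ones.

This situation arises whenever a block size chosen in advance cuts through a multiple eigenvalue or a tight cluster. In path following, the application behind [9], it occurs when a tracked eigenvalue meets an untracked one.

Let $A\in\mathbb R^{n,n}$ be symmetric and not a multiple of the identity, and let

$$A[U_1|U_2]=[U_1|U_2]\begin{bmatrix}\Lambda_1&0\\0&\Lambda_2\end{bmatrix},\qquad U_1\in\mathbb R^{n,p},\quad U_2\in\mathbb R^{n,q},\quad p,q\ge1,$$

be a spectral decomposition. The target subspace is $\mathscr S=\operatorname{im}U_2$. We write $\sigma_l=\sigma(\Lambda_l)$ and $\omega=\lambda_{\max}(A)-\lambda_{\min}(A)$, and we call the elements of $\sigma_1\cap\sigma_2$ *shared* eigenvalues.

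Lösche, Schwetlick and Timmermann [9] introduced the MBNM, in which a block Newton step alternates with a Rayleigh–Ritz step. Their Theorem 3.5 gives local Q-quadratic convergence under the assumption

**(A2)** $\sigma_1\cap\sigma_2=\emptyset$.

The constants deteriorate as the gap $\gamma=\operatorname{dist}(\sigma_1,\sigma_2)$ tends to zero. The iteration is a Newton method on the Grassmann manifold, see [1,7,10], and its local order under (A2) is now known to be three, see [1,2] and [3, Section 6]. The related theory based on the Riccati equation [6,14] also requires separated spectra, as does the recent analysis of a sketched block Jacobi–Davidson method in [8]. For $q=1$ the MBNM is the Rayleigh quotient iteration. In that case multiple eigenvalues do no harm [11], and almost every start leads to convergence [4].

If (A2) fails, $\mathscr S$ is a nonisolated point of the set

$$\mathscr M=\{\text{invariant subspaces on which $A$ has the eigenvalues of $\Lambda_2$, with multiplicities}\},$$

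and the Newton equations are singular on $\mathscr M$. Fast convergence to nonisolated solutions is usually obtained by altering the Newton step. One may truncate the rank of the Jacobian [16], regularize, or stop an inner iteration early; see [12] and the references there. We keep the full Newton step. The appropriate replacement for (A2) turns out to be

**(A2\*)** There are no three distinct numbers $\lambda\in\sigma_1\cap\sigma_2$, $\alpha\in\sigma_2$, $\beta\in\sigma_1$ with $(\alpha-\lambda)(\beta-\lambda)>0$.

The gap is replaced by the *reduced gap*

$$\gamma_*=\min\{|\alpha-\beta|:\ \alpha\in\sigma_2,\ \beta\in\sigma_1,\ \alpha\ne\beta\}.$$

This number is always positive, and it equals $\gamma$ under (A2). Condition (A2\*) holds whenever $\Lambda_2$ consists of the $q$ smallest or the $q$ largest eigenvalues, whatever their multiplicities.

Our results, all for exact arithmetic, are the following.

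1. Under (A2\*), the MBNM converges Q-cubically to an element of $\mathscr M$ from every start whose residual is below $\gamma_*/2$ and whose Ritz values are located like those of $\mathscr S$ (Theorem 3.5). If (A2\*) fails, every neighborhood of $\mathscr S$ contains points of breakdown, and no uniform cubic estimate holds (Proposition 4.1).
2. If exactly one eigenvalue is shared, the angle to $\mathscr M$ tends to zero Q-quadratically for almost every start in the same region, whether or not (A2\*) holds (Theorem 3.6).
3. If a small positive gap is caused by one pair of simple eigenvalues, almost every start in a region determined by the other gaps leads to cubic convergence. The limit is $\mathscr S$ or the subspace with that pair exchanged (Theorem 3.7).

The main new ingredient is Lemma 3.3. Near a shared eigenvalue the Newton step divides by differences of Ritz values that can be arbitrarily small. Under (A2\*), a rank identity makes the numerators smaller still.

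Section 2 recalls the method. Section 3 contains the convergence theorems, Section 4 gives examples that mark their limits, and Section 5 concludes.

## 2. The modified block Newton method

We denote the Euclidean and spectral norms by $\|\cdot\|$ and the Frobenius norm by $\|\cdot\|_F$. The angle between two $q$-dimensional subspaces is their largest principal angle. In terms of the orthogonal projectors $P,P'$ its sine is $\|P-P'\|=\|P^\perp P'\|$, where $P^\perp=I-P$.

**Algorithm MBNM** [9]. Given a $q$-dimensional subspace $\mathscr S_0$, do for $k=0,1,\dots$:

- S1: Compute an orthonormal basis $Z=[z_1,\dots,z_q]$ of $\mathscr S_k$ with $M=Z^TAZ=\operatorname{diag}(\mu_j)$.
- S2: For $j=1,\dots,q$ solve
$$\begin{bmatrix}A-\mu_jI&Z\\Z^T&0\end{bmatrix}\begin{bmatrix}\Delta z_j\\-\Delta m_j\end{bmatrix}=\begin{bmatrix}Az_j-\mu_jz_j\\0\end{bmatrix}.\tag{1}$$
- S3: Set $\mathscr S_{k+1}=\operatorname{im}(Z-\Delta Z)$.

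If a system (1) is singular but solvable, we take the solution with the shortest $\Delta z_j$. If it is not solvable, we speak of a *breakdown*. Lemma 3.4 shows that for almost every start no singular system occurs, unless some eigenvalue has multiplicity greater than $\max\{p,q\}$.

For the analysis, let $Y=[y_1,\dots,y_p]$ be an orthonormal basis of $(\operatorname{im}Z)^\perp$ with $C=Y^TAY=\operatorname{diag}(\nu_i)$, and put $B=Y^TAZ$. We call all $z_j,y_i$ Ritz vectors and all $\mu_j,\nu_i$ Ritz values. With $\Delta Z=-YK$, the systems (1) reduce to the familiar Sylvester equation

$$CK-KM=-B,\qquad\text{i.e.,}\qquad(\mu_j-\nu_i)K_{ij}=B_{ij}.\tag{2}$$

A breakdown means that $\mu_j=\nu_i$ and $B_{ij}\ne0$ for some $i,j$. Otherwise our convention sets $K_{ij}=0$ whenever $\mu_j=\nu_i$. This is the solution of least Frobenius norm, so the step

$$f:\operatorname{im}Z\mapsto\operatorname{im}(Z+YK)$$

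does not depend on the choice of bases. The angle $\theta$ between the old and the new subspace satisfies $\tan\theta=\|K\|$.

We shall use three elementary properties of $f$.

- It is unchanged if $A$ is replaced by $\pm A+cI$.
- It commutes with taking orthogonal complements. Indeed, the complement of $\operatorname{im}(Z+YK)$ is $\operatorname{im}(Y-ZK^T)$, and $-K^T$ solves (2) with $Z$ and $Y$ exchanged. We refer to this as *duality*.
- If $A=\operatorname{diag}(\alpha,\beta)$ with $\alpha\ne\beta$ and $z=(\cos\psi,\sin\psi)^T$, then $K=-\frac12\tan2\psi$, and the step is
$$\tan\psi\mapsto-\tan^3\psi.\tag{3}$$

Finally, with $P=ZZ^T$ we define

$$R=P^\perp AP=YBZ^T,\qquad r=\|R\|=\|AZ-ZM\|,\qquad\rho=\|R\|_F\le\sqrt q\,r.$$

An index $k$ refers to $\mathscr S_k$, and an index $+$ to the result of one step.

## 3. Convergence analysis

We first show that the residual cannot grow, and use this to construct an invariant region. Next we bound the correction in that region and show that breakdown is exceptional. The three convergence theorems then follow.

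The first lemma is the usual formula for the residual of a Riccati equation after a Newton step, cf. [6], written with projectors. For $q=1$ it gives Kahan's monotonicity of the residuals [11].

**Lemma 3.1.** *Let $K$ solve (2), and let $P(t)$ be the projector onto $\operatorname{im}(Z+tYK)$. Then $\|P(t)^\perp AP(t)\|\le r$ for $0\le t\le1$, and*

$$R_+=P_+^\perp R^TP_+,\qquad r_+\le r\sin^2\theta,\qquad\rho_+\le\rho\sin^2\theta.\tag{4}$$

**Proof.** Put $E(t)=R^T+(1-t)R$. In the basis $[Z|Y]$,

$$E(t)=\begin{bmatrix}0&B^T\\(1-t)B&0\end{bmatrix},\qquad (A-E(t))\begin{bmatrix}I\\tK\end{bmatrix}=\begin{bmatrix}M\\t(B+CK)\end{bmatrix}=\begin{bmatrix}I\\tK\end{bmatrix}M.$$

Hence $\|E(t)\|=r$ and $P(t)^\perp AP(t)=P(t)^\perp E(t)P(t)$. For $t=1$ this is the identity in (4). The two inequalities follow from $R^T=PR^TP^\perp$. □

Now fix $g>0$. The midpoint of two consecutive distinct eigenvalues of $A$ is called a *wall* if these eigenvalues are at least $g$ apart. Every wall thus has distance at least $g/2$ from $\sigma(A)$. The walls divide $\mathbb R$ into open intervals, called *cells*. A cell is *mixed* if it meets both $\sigma_1$ and $\sigma_2$, and *pure* otherwise. We define the set of $q$-dimensional subspaces

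$$\mathscr B_g=\{\operatorname{im}Z:\ r<g/2,\ \text{and $M$ has as many eigenvalues as $\Lambda_2$ in each cell}\},$$

and on this set we write

$$d=\sqrt{g^2-4r^2}>0.$$

**Lemma 3.2.**

*(i) On $\mathscr B_g$, every Ritz value has distance at least $d/2$ from every wall, and $C$ has as many eigenvalues as $\Lambda_1$ in each cell.*

*(ii) $\mathscr B_g$ is open and is a union of connected components of $\{r<g/2\}$. A step that starts in $\mathscr B_g$ and does not break down ends in $\mathscr B_g$.*

*(iii) If $\varphi$ is the angle between $\operatorname{im}Z$ and a $q$-dimensional invariant subspace, then $r\le\omega\sin\varphi$. Moreover, $\mathscr B_g$ contains every subspace whose angle $\varphi$ to $\mathscr S$ satisfies $\sin\varphi<g/(2\omega)$.*

**Proof.** Let $r<g/2$, let $x$ be a Ritz vector with Ritz value $\mu$, and let $\xi$ be a wall. The vector $Ax-\mu x$ is orthogonal to $x$ and has norm at most $r$. Therefore

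$$g^2/4\le\|(A-\xi I)x\|^2\le(\mu-\xi)^2+r^2,$$

which gives $|\mu-\xi|\ge d/2$. Since $\|R+R^T\|=r<g/2$, no eigenvalue of $A-t(R+R^T)$ meets a wall for $0\le t\le1$. So $\operatorname{diag}(M,C)$ and $A$ have equally many eigenvalues in each cell, and (i) follows.

The same distance bound shows that the number of eigenvalues of $M$ in a cell is locally constant on $\{r<g/2\}$. Together with the path in Lemma 3.1 this proves (ii).

For (iii), shift $A$ so that $\|A\|=\omega/2$, and let $P'$ be the projector onto the invariant subspace. Then

$$R=P^\perp P'AP+P^\perp AP'^\perp P,$$

and each term has norm at most $(\omega/2)\sin\varphi$. If the angle to $\mathscr S$ satisfies $\sin\varphi<g/(2\omega)$, shrinking the principal angles to zero joins the subspace to $\mathscr S$ within $\{r<g/2\}$. □

By (i), Ritz values in different cells are at least $d$ apart. Small denominators in (2) can therefore occur only inside a mixed cell. The next lemma shows that they are harmless under (A2\*).

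**Lemma 3.3.** *Assume (A2\*) and let $g=\gamma_*$. Then no breakdown occurs on $\mathscr B_g$, and*

$$\|K\|_F\le\rho/d.\tag{5}$$

**Proof.** Two consecutive distinct eigenvalues in the same cell are less than $\gamma_*$ apart. So both belong to $\sigma_1\setminus\sigma_2$ or both to $\sigma_2\setminus\sigma_1$. Hence a mixed cell contains one shared eigenvalue and no other eigenvalue.

If $\mu_j$ and $\nu_i$ lie in different cells, then $|K_{ij}|\le|B_{ij}|/d$. The lemma thus holds whenever $B_{ij}=0$ for all pairs in a common cell. In particular, it holds if there is no shared eigenvalue. Three cases remain.

*Case 1: there are two shared eigenvalues $\lambda<\lambda'$.* A third eigenvalue $\tau>\lambda$ would lie on the same side of $\lambda$ as $\lambda'$. A third eigenvalue $\tau<\lambda$ would lie on the same side of $\lambda'$ as $\lambda$. Both contradict (A2\*). So $A$ has only two eigenvalues, and after a shift $A^2$ is a multiple of $I$ and $0$ is the only wall. The off-diagonal block of $A^2$ gives $CB+BM=0$. Thus $B_{ij}\ne0$ forces $\nu_i=-\mu_j$, and these numbers lie in different cells.

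In the other two cases there is exactly one shared eigenvalue. We shift it to $0$ and denote its multiplicity in $A$ by $m$. We partition $Z=[Z_0|Z_a]$ and $Y=[Y_0|Y_b]$, where the index $0$ marks the Ritz vectors of the mixed cell, and we partition $M,C,B,K$ accordingly. By Lemma 3.2(i), $[Z_0|Y_0]$ has $m$ columns.

*Case 2: $\sigma_2=\{0\}$ or $\sigma_1=\{0\}$.* By duality we may take $\sigma_2=\{0\}$. Then $Y_0$ has $m-q$ columns. The space $\ker A\cap\operatorname{im}Y$ has dimension at least $m-q$, and it is contained in $\operatorname{im}Y_0$. Hence $AY_0=0$ and $B_{00}=0$.

*Case 3: both $\sigma_1$ and $\sigma_2$ contain nonzero numbers.* These numbers are not shared. By (A2\*) we may therefore assume, replacing $A$ by $-A$ if necessary, that $\sigma_2\subset(-\infty,0]$ and $\sigma_1\subset[0,\infty)$. The walls of the mixed cell have modulus at least $g/2\ge d/2$, so Lemma 3.2(i) gives

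$$M_a\le-dI,\qquad C_b\ge dI.\tag{6}$$

In the basis $[Z_0|Y_0|Z_a|Y_b]$ the matrix $A$ becomes $\begin{bmatrix}H_0&G^T\\G&H\end{bmatrix}$ with

$$H_0=\begin{bmatrix}M_0&B_{00}^T\\B_{00}&C_0\end{bmatrix},\qquad G=\begin{bmatrix}0&B_{0a}^T\\B_{b0}&0\end{bmatrix},\qquad H=\begin{bmatrix}M_a&B_{ba}^T\\B_{ba}&C_b\end{bmatrix}.$$

The matrix $H$ is quasidefinite in the sense of [15]. We need its inverse in factored form. Put

$$E=\begin{bmatrix}(-M_a)^{1/2}&0\\0&C_b^{1/2}\end{bmatrix},\qquad W=C_b^{-1/2}B_{ba}(-M_a)^{-1/2},\qquad N=\begin{bmatrix}-I&W^T\\W&I\end{bmatrix}.$$

Then $H=ENE$ and $N^2=\operatorname{diag}(I+W^TW,\,I+WW^T)$. The positive definite matrix $D=(N^2)^{1/2}$ is block diagonal and commutes with $N$. Hence $N^{-1}=D^{-1}ND^{-1}$.

Thus $H$ is nonsingular, and its order $n-m$ equals the rank of $A$. Its Schur complement must therefore vanish:

$$H_0=G^TH^{-1}G=V^TNV,\qquad V=D^{-1}E^{-1}G=:\begin{bmatrix}0&V_a\\V_b&0\end{bmatrix}.$$

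Comparing blocks, we find

$$M_0=V_b^TV_b,\qquad C_0=-V_a^TV_a,\qquad B_{00}=V_a^TW^TV_b.$$

So in the mixed cell we have $\mu_j\ge0\ge\nu_i$. The columns of $V_b$ are orthogonal with lengths $\sqrt{\mu_j}$, and those of $V_a$ are orthogonal with lengths $\sqrt{|\nu_i|}$. Consequently the entries of $B_{00}$ have the form

$$B_{ij}=\sqrt{|\nu_i|\mu_j}\;w_{ij},\qquad\sum_{i,j}w_{ij}^2\le\|W\|_F^2\le\|B_{ba}\|_F^2/d^2.$$

Since $\sqrt{|\nu_i|\mu_j}\le(\mu_j-\nu_i)/2$, the corresponding equations (2) are solvable, with $|K_{ij}|\le|w_{ij}|/2$. Hence $\|K_{00}\|_F\le\|B_{ba}\|_F/(2d)$. By (6), $K_{ba}$ obeys the same bound. Altogether,

$$d^2\|K\|_F^2\le\|B_{0a}\|_F^2+\|B_{b0}\|_F^2+\tfrac12\|B_{ba}\|_F^2\le\rho^2.\qquad\square$$

Without (A2\*), breakdown is possible but exceptional. "Almost every" refers to the rotation invariant measure on the Grassmann manifold.

**Lemma 3.4.** *For every $A$ and almost every $\mathscr S_0$, the MBNM never breaks down. If no eigenvalue has multiplicity greater than $\max\{p,q\}$, then for almost every $\mathscr S_0$ all systems (1) are nonsingular.*

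**Proof.** By duality let $q\le p$. Let $\mathscr E$ be an eigenspace of largest dimension $m$. Put $\ell=(m-p)(m-q)$ if $m>p$, and $\ell=0$ otherwise.

The kernel of the symmetric operator $K\mapsto CK-KM$ contains all matrices $Y^Tyx^TZ$ with $x\in\mathscr E\cap\operatorname{im}Z$ and $y\in\mathscr E\cap\operatorname{im}Y$. These matrices span a space of dimension at least $\ell$. They are orthogonal to $B$, because $y^TAx=0$. So (2) is solvable on the set $\mathscr G$ of subspaces for which the kernel has dimension exactly $\ell$.

Identify the Grassmann manifold with the irreducible real variety of orthogonal projectors of rank $q$. The operator

$$\mathcal L_P(T)=P^\perp AP^\perp TP-P^\perp TPAP$$

is polynomial in $P$, has rank at most $pq-\ell$, and has this rank exactly on $\mathscr G$. Thus $\mathscr G$ is Zariski open. The step is given by

$$T=YKZ^T=-\mathcal L_P^{\dagger}(R),\qquad P_+=(P+T)(I+T^TT)^{-1}(P+T)^T.$$

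On matrices of constant rank the Moore–Penrose inverse is a rational function without poles, so the same is true of $f$ on $\mathscr G$. By induction, the set of starts with $\mathscr S_0,\dots,\mathscr S_k\in\mathscr G$ is Zariski open. If it is nonempty, its complement has measure zero. It therefore suffices to find one orbit that stays in $\mathscr G$.

Order the eigenvalues as $\lambda_1\le\dots\le\lambda_n$, with orthonormal eigenvectors $u_i$, and start from

$$z_j=u_j\cos\psi_j+u_{p+j}\sin\psi_j,\qquad0<\psi_j<\pi/4,\quad j=1,\dots,q.$$

The iteration acts separately on the $q$ planes $\operatorname{span}\{u_j,u_{p+j}\}$. If $\lambda_j\ne\lambda_{p+j}$, it acts by (3). At each step the two Ritz values of such a plane are distinct, and they are strictly monotone functions of the initial angle $\psi_j$. For almost every choice of the angles they never coincide with any other Ritz value.

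Coincidences $\mu_j=\nu_i$ then require $\lambda_j=\lambda_{p+j}$. If $m\le p$, there is no such $j$. If $m>p$, there are $m-p$ such planes, all in $\mathscr E$, and also $u_{q+1},\dots,u_p\in\mathscr E$. This gives $(m-p)\big((m-p)+(p-q)\big)=\ell$ coincidences at every step. □

We can now prove the main theorem.

**Theorem 3.5.** *Assume (A2\*), and let $\mathscr S_0\in\mathscr B_{\gamma_*}$. The latter holds in particular if $\sin\angle(\mathscr S_0,\mathscr S)<\gamma_*/(2\omega)$. Put $d_k=(\gamma_*^2-4r_k^2)^{1/2}$. Then:*

*(i) The MBNM never breaks down, and all iterates lie in $\mathscr B_{\gamma_*}$.*

*(ii) The residuals satisfy*

$$r_{k+1}\le\kappa_kr_k,\qquad\rho_{k+1}\le\kappa_k\rho_k,\qquad\kappa_k:=\frac{\rho_k^2}{\rho_k^2+d_k^2}\le\kappa_0<1.\tag{7}$$

*(iii) The iterates converge to some $\mathscr S_\infty\in\mathscr M$, and the angles $\varphi_k=\angle(\mathscr S_k,\mathscr S_\infty)$ satisfy*

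$$\sin\varphi_{k+1}\le\Big(\frac{\rho_k}{d_k}\Big)^3\le\Big(\frac{\sqrt q\,\omega}{d_0}\Big)^3\sin^3\varphi_k\qquad\text{for all }k\ge0.\tag{8}$$

**Proof.** Part (i) follows by induction from Lemmas 3.3 and 3.2(ii).

By (5) we have $\tan\theta_k\le\rho_k/d_k$, that is, $\sin^2\theta_k\le\kappa_k$. So (4) gives the two residual estimates. It follows that $\rho_k$ is nonincreasing and $d_k$ is nondecreasing. Hence $\kappa_k$ is nonincreasing, which proves (ii).

Since $\|P_{l+1}-P_l\|=\sin\theta_l\le\rho_l/d_l$, we obtain

$$\sum_{l\ge k+1}\|P_{l+1}-P_l\|\le\frac{\rho_k}{d_k}\cdot\frac{\kappa_k}{1-\kappa_k}=\Big(\frac{\rho_k}{d_k}\Big)^3.$$

Thus the iterates converge, and the first inequality in (8) holds. The limit has residual zero, so it is invariant and, by Lemma 3.2(ii), lies in $\mathscr B_{\gamma_*}$. Every cell is pure or contains only one distinct eigenvalue. The number of eigenvalues in each cell therefore determines the spectrum of the limit, and $\mathscr S_\infty\in\mathscr M$. The second inequality in (8) follows from Lemma 3.2(iii). □

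Under (A2) we have $\mathscr M=\{\mathscr S\}$. Theorem 3.5 therefore contains the convergence theorem of [9] and its known cubic refinement.

Next we drop (A2\*) and allow any $g>0$, so that a mixed cell may contain a whole cluster. Let $U_a$ consist of the columns of $U_2$ whose eigenvalues lie in pure cells, and let $U_b$ be formed from $U_1$ in the same way. We define

$$\mathscr M_g=\{\mathscr X:\ \dim\mathscr X=q,\ \operatorname{im}U_a\subset\mathscr X,\ \mathscr X\perp\operatorname{im}U_b\},\qquad\chi_k=\min_{\mathscr X\in\mathscr M_g}\angle(\mathscr S_k,\mathscr X).$$

Note that $\mathscr M_{\gamma_*}=\mathscr M$.

**Theorem 3.6.** *Let $g>0$, and let $\mathscr S_0\in\mathscr B_g$ be a start for which no breakdown occurs, as is the case for almost every start. Then $\chi_k\to0$.*

*If, in addition, there is exactly one mixed cell, and its eigenvalues span an interval of length $w\ge0$, then for all $k$*

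$$r_k\le\frac w2+\omega\sin\chi_k,\qquad\sin\chi_{k+1}\le\frac{3\sqrt q}{d_0}\,(w+2\omega\sin\chi_k)\sin\chi_k.\tag{9}$$

*In particular, if exactly one eigenvalue is shared and $g=\gamma_*$, then $w=0$ and the angle to $\mathscr M$ tends to zero Q-quadratically.*

**Proof.** By Lemmas 3.1 and 3.2, all iterates lie in $\mathscr B_g$, and $r_k$ and $\rho_k$ are nonincreasing.

*Step 1: an equivalent error measure.* Put $\eta^2=\|P^\perp U_a\|_F^2+\|PU_b\|_F^2$. We claim that

$$\tfrac12\sin\chi\le\eta\le\sqrt{2q}\,\sin\chi.\tag{10}$$

If $P'$ projects onto an element of $\mathscr M_g$, then $\eta^2\le\|P^\perp P'\|_F^2+\|PP'^\perp\|_F^2$. This gives the upper bound.

For the lower bound, let $\Pi=I-U_aU_a^T-U_bU_b^T$ and $\tilde P=U_aU_a^T+\Pi P\Pi$. The symmetric matrix $P-\tilde P$ satisfies

$$\Pi(P-\tilde P)\Pi=0,\qquad(P-\tilde P)[U_a|U_b]=[-P^\perp U_a|PU_b].$$

Hence $\|P-\tilde P\|_F\le\sqrt2\,\eta$. A projector $P'$ of rank $q$ nearest to $\tilde P$ in the Frobenius norm is obtained from $q$ dominant eigenvectors of $\tilde P$. Since $0\le\Pi P\Pi\le I$, its range can be chosen in $\mathscr M_g$. Then

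$$\sqrt2\sin\chi\le\|P-P'\|_F\le2\|P-\tilde P\|_F\le2\sqrt2\,\eta.$$

*Step 2: convergence.* Let $\mu_j$ lie in a pure cell. This cell contains no $\nu_i$, so $\|Ke_j\|\le r/d$. The vector $v=z_j+YKe_j$ belongs to the new subspace, and $Rv=Rz_j$. By (4),

$$\rho_+^2\le\|P_+^\perp R^T\|_F^2=\rho^2-\|RP_+\|_F^2\le\rho^2-\frac{\|Rz_j\|^2}{1+r_0^2/d_0^2}.$$

The sequence $\rho_k$ converges. So the residuals $Rz_j=Az_j-\mu_jz_j$ of all these Ritz vectors tend to zero.

Every eigenvalue not belonging to $U_a$ has distance at least $g/2$ from $\mu_j$. The component of $z_j$ orthogonal to $\operatorname{im}U_a$ therefore has norm at most $2\|Rz_j\|/g$. There are as many such $z_j$ as columns of $U_a$, so their span tends to $\operatorname{im}U_a$. Thus $P_k^\perp U_a\to0$. By duality $P_kU_b\to0$, and (10) gives $\chi_k\to0$.

*Step 3: the rate.* Let $u$ be a column of $U_a$ with $Au=\alpha u$. Then

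$$P_+^\perp(A-\alpha I)P_+^\perp u=-R_+u=-P_+^\perp R^TP^\perp(u-P_+^\perp u).$$

A wall separates $\alpha$ from each eigenvalue of $C_+$, so their distance is at least $(g+d)/2$. Hence

$$\tfrac12(g+d)\,\|P_+^\perp u\|\le r\big(\|P^\perp u\|+\|P_+^\perp u\|\big).$$

As $r<g/2$, this gives $\|P_+^\perp u\|\le(2r/d)\|P^\perp u\|$. Together with the dual estimate we obtain $\eta_+\le(2r/d)\eta$. By (10),

$$\sin\chi_{k+1}\le\frac{4\sqrt{2q}}{d_0}\,r_k\sin\chi_k.\tag{11}$$

Suppose now that there is exactly one mixed cell. Replace its eigenvalues by the midpoint of the interval they span. The resulting matrix $A'$ satisfies $\|A-A'\|\le w/2$, has spread at most $\omega$, and leaves every element of $\mathscr M_g$ invariant. The estimate of Lemma 3.2(iii), applied to $A'$, gives the first inequality in (9). Inserting it into (11) gives the second. □

When the cluster is a pair, we can also determine what happens inside it.

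**Theorem 3.7.** *Suppose that for some $g>0$ there is exactly one mixed cell, and that it contains exactly two eigenvalues $\alpha\in\sigma_2$ and $\beta\in\sigma_1$, which are distinct and simple. Let $\mathscr S'$ arise from $\mathscr S$ by replacing the eigenvector $u_\alpha$ with $u_\beta$.*

*Then for almost every $\mathscr S_0\in\mathscr B_g$ the MBNM converges to $\mathscr S$ or to $\mathscr S'$, and the convergence is eventually Q-cubic. In particular, this holds for almost every start with $\sin\angle(\mathscr S_0,\mathscr S)<g/(2\omega)$, however small $\gamma=|\alpha-\beta|$ is.*

**Proof.** We have $\gamma<g$, and both $\mathscr S$ and $\mathscr S'$ satisfy (A2) with gap $\gamma$. As in the case $q=1$ [4,11], the obstacle is an unstable cycle of two bisectors.

*Step 1: accumulation points.* Consider an orbit without breakdown. By Theorem 3.6 its accumulation points have the form

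$$\mathscr X(\psi)=\operatorname{im}U_a\oplus\operatorname{span}\{u_\alpha\cos\psi+u_\beta\sin\psi\},\qquad|\psi|\le\pi/2.$$

The residual of $\mathscr X(\psi)$ is $r=(\gamma/2)|\sin2\psi|$. If $|\psi|\ne\pi/4$, then $\mathscr X(\psi)$ is joined to $\mathscr S$ or to $\mathscr S'$ within $\{r<\gamma/2\}$. It thus lies in the open set $\mathscr B_\gamma$ of one of these two targets. If the orbit accumulates at such a point, it enters that set, and Theorem 3.5 applies.

It remains to show that the orbits accumulating only at $\mathscr X_\pm=\mathscr X(\pm\pi/4)$ start in a null set.

*Step 2: the cycle.* Near $\mathscr X_\pm\in\mathscr B_g$, the mixed cell contains one eigenvalue $\mu$ of $M$ and one eigenvalue $\nu$ of $C$. They and their Ritz vectors $x,y$ depend analytically on the subspace, and $b=y^TAx\ne0$.

For $\mu\ne\nu$ the new subspace is spanned by the corrected Ritz vectors of the pure cells and by

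$$by+(\mu-\nu)\big(x+Y_b(\mu I-C_b)^{-1}Y_b^TAx\big).$$

Here $Y_b$ and $C_b$ are the parts of $Y$ and $C$ in pure cells. The span of the former vectors is analytic, since it is determined by a uniquely solvable Sylvester equation. The displayed vector is analytic as well, and it remains independent of that span when $\mu=\nu$. So $f$ extends analytically to neighborhoods of $\mathscr X_\pm$.

By (3), the extension exchanges $\mathscr X_+$ and $\mathscr X_-$, and the derivative of $F=f\circ f$ at $\mathscr X_+$ has the eigenvalue $9$. Let $\mathscr W$ be the set of points whose $F$-orbit stays in a fixed small ball about $\mathscr X_+$. An orbit of $f$ that accumulates only at $\mathscr X_\pm$ eventually alternates between their neighborhoods, and so it meets $\mathscr W$.

The set $\mathscr W$ has measure zero by the standard cone argument, cf. [13]. Split the tangent space into the spectral subspaces $E^u\neq\{0\}$ and $E^{cs}$ of $DF$ for eigenvalues of modulus $>1$ and $\le1$, and choose adapted norms. Suppose that, in local coordinates, the difference $v$ of two points of the ball satisfies $\|v_u\|\ge\|v_{cs}\|$. If the ball is small enough, the difference of their images satisfies the same inequality, and $\|v_u\|$ grows by at least a fixed factor greater than one. This is impossible for two distinct points of $\mathscr W$. So $\mathscr W$ is a Lipschitz graph over a subset of $E^{cs}$, and hence a null set.

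*Step 3: preimages.* By the proof of Lemma 3.4, almost every orbit stays in the set $\mathscr G$, on which $f$ is rational. It suffices to show that the Jacobian determinant of $f$ is not identically zero. Then $f$ is a local diffeomorphism almost everywhere, and $\bigcup_kf^{-k}(\mathscr W)$ is a null set.

Represent subspaces near $\mathscr S$ as $\operatorname{im}(U_2+U_1X)$, and put $L(X)=\Lambda_1X-X\Lambda_2$. Thus $L(X)_{ij}=l_{ij}X_{ij}$ with all $l_{ij}\ne0$. In these coordinates the identity in (4) reads

$$L(X_+)=-(X-X_+)(I+X^TX)^{-1}L(X)^T(I+XX^T)^{-1}(X-X_+).$$

The map $X\mapsto X_+$ is analytic near $0$ and fixes $0$. Hence

$$X_+=-L^{-1}(c(X))+O(\|X\|^4),\qquad c(X)=XL(X)^TX.$$

Take $X$ rectangular diagonal with entries $x_1,\dots,x_s$, where $s=\min\{p,q\}$. Put $t_i=l_{ii}x_i^2$ for $i\le s$ and $t_i=0$ otherwise. Then

$$(Dc(X)T)_{ij}=(t_i+t_j)T_{ij}+x_ix_jl_{ji}T_{ji},$$

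where the last term is present only for $i,j\le s$. The determinant of $Dc(X)$ is therefore a product of factors of the forms

$$3t_i,\qquad t_i,\qquad(t_i+t_j)^2-x_i^2x_j^2l_{ij}l_{ji}\qquad(i,j\le s,\ i\ne j).$$

Each factor is a nonzero polynomial in $x_1,\dots,x_s$. So $Dc(X)$ is nonsingular for a suitable $X$, and $Df$ is nonsingular at small nonzero multiples of this $X$. □

## 4. Examples

The following examples show to what extent the constants and hypotheses of Section 3 are needed. They are worked out analytically.

**Example 1** (*Sharpness of the residual bounds*). For arbitrary $A$ and $\mathscr S$, choose columns $u_\alpha$ of $U_2$ and $u_\beta$ of $U_1$ with $|\alpha-\beta|=\gamma_*$. In $U_2$, replace $u_\alpha$ by $u_\alpha\cos\psi+u_\beta\sin\psi$. For $0\le\psi<\pi/4$ the resulting subspace lies in $\mathscr B_{\gamma_*}$. With $t=\tan\psi$, formula (3) gives

$$r=\rho=\frac{\gamma_*t}{1+t^2},\qquad\kappa=\frac{t^2}{1-t^2+t^4},\qquad r_+=\rho_+=\frac{\gamma_*t^3}{1+t^6}=\kappa r.$$

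So both residual estimates in (7) are attained. At the boundary point $\psi=\pi/4$ we have $r=\gamma_*/2$, and the method breaks down.

The next two examples use an expansion. Let $\Lambda_2=\operatorname{diag}(\alpha_j)$ and $\Lambda_1=\operatorname{diag}(\beta_i)$ each have distinct entries, and put $l_{ij}=\beta_i-\alpha_j$. For small $t$, the Ritz values and vectors of $\operatorname{im}(U_2+tU_1X)$ and of its complement are analytic in $(t,X)$. Perturbation theory for simple eigenvalues gives

$$\begin{gathered}\mu_j=\alpha_j+t^2\sum_il_{ij}X_{ij}^2+O(t^4),\qquad\nu_i=\beta_i-t^2\sum_jl_{ij}X_{ij}^2+O(t^4),\\ B_{ij}=t\,l_{ij}X_{ij}+O(t^3).\end{gathered}\tag{12}$$

If $\alpha_j=\beta_j=\lambda$, then $A-\lambda I$ has rank $n-2$. As in Lemma 3.3, its Schur complement on $\operatorname{span}\{z_j,y_j\}$ vanishes. Expanding the inverse of the complementary block to first order gives

$$B_{jj}=-\sum_{i\ne j}\sum_{k\ne j}\frac{B_{jk}B_{ik}B_{ij}}{(\alpha_k-\lambda)(\beta_i-\lambda)}+O(t^4).\tag{13}$$

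**Example 2** (*Necessity of (A2\*)*). A construction in four dimensions gives the converse of Theorem 3.5.

**Proposition 4.1.** *Suppose that (A2\*) fails. Then every neighborhood of $\mathscr S$ contains a subspace at which the MBNM breaks down. Moreover, there are $c>0$ and subspaces $\mathscr Z_t\ne\mathscr S$ with $\mathscr Z_t\to\mathscr S$ as $t\to0$, at which the step is defined and*

$$\angle(\mathscr Z_t,f(\mathscr Z_t))\to\frac\pi2,\qquad\min_{\mathscr X\in\mathscr M}\sin\angle(f(\mathscr Z_t),\mathscr X)\ge c\sin^2\angle(\mathscr Z_t,\mathscr S).$$

**Proof.** After a shift, there is a triple violating (A2\*) with $\lambda=0$, $\alpha\beta>0$ and $\alpha\ne\beta$. We perturb $\mathscr S$ only within the span of four corresponding columns of $U_2$ and $U_1$. The other Ritz vectors remain eigenvectors and receive no correction. So we may compute with

$$\Lambda_2=\operatorname{diag}(0,\alpha),\qquad\Lambda_1=\operatorname{diag}(0,\beta),\qquad X=\begin{bmatrix}0&s\\1&1\end{bmatrix}.$$

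By (12) and (13),

$$\mu_1-\nu_1=t^2(\beta-\alpha s^2)+O(t^4),\qquad B_{11}=t^3s(\beta-\alpha)+O(t^4).$$

The implicit function theorem, applied to $(\mu_1-\nu_1)/t^2$, yields a simple zero $s(t)=\sqrt{\beta/\alpha}+O(t^2)$. At this zero $B_{11}\ne0$ for small $t\ne0$, so the method breaks down.

Now fix such a $t$ and let $s\to s(t)$ with $s\ne s(t)$. Then $|K_{11}|\to\infty$, while the other entries of $K$ converge. The new subspace tends to

$$\operatorname{span}\{y_1,\ z_2+K_{22}y_2\},\qquad K_{22}=-t+O(t^3).$$

This limit is orthogonal to $z_1$, so the step angle tends to $\pi/2$. Its residual is at least

$$\frac{|z_1^TA(z_2+K_{22}y_2)|}{\sqrt{1+K_{22}^2}}=\frac{|B_{21}K_{22}|}{\sqrt{1+K_{22}^2}}=|\beta|t^2+O(t^4).$$

For each $t$ choose $s$ so close to $s(t)$ that $\theta\ge\pi/2-|t|$ and $r_+\ge|\beta|t^2/2$. The angle of the start to $\mathscr S$ is $O(t)$, and Lemma 3.2(iii) completes the proof. □

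Thus (A2\*) is necessary and sufficient for the MBNM to be well defined and Q-cubically convergent on a neighborhood of $\mathscr S$. The constructed behavior persists under small perturbations of the start in the four-dimensional case. So the exponent two in Theorem 3.6 cannot be raised in general, even if a null set of starts is discarded.

**Example 3** (*Two shared eigenvalues*). Let

$$\Lambda_2=\operatorname{diag}(0,1),\qquad\Lambda_1=\operatorname{diag}(0,1,2),\qquad X=\begin{bmatrix}0&\sqrt3\\1&0\\s_1&s_2\end{bmatrix}.$$

By (12),

$$\mu_1-\nu_1=t^2(2s_1^2-2)+O(t^4),\qquad\mu_2-\nu_2=t^2(s_2^2-2)+O(t^4).$$

By the implicit function theorem, both differences vanish at a point $(s_1,s_2)=(1,\sqrt2)+O(t^2)$. By (13), $B_{11}$ and $B_{22}$ have exact order $t^3$ there.

Subspaces near this one at which the step is defined are therefore mapped close to $\operatorname{span}\{y_1,y_2\}$. The residual of that span is at least $|z_1^TAy_2|=|t|+O(t^3)$, which is of the same order as the initial angle to $\mathscr S$. So with two shared eigenvalues there is, in general, no uniform superlinear estimate for one step, even outside a null set.

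**Example 4** (*A close pair*). Let $A=\operatorname{diag}(0,\gamma,1)$ with $0<\gamma<1/2$, and let $\mathscr S=\operatorname{span}\{e_1\}$. The vector

$$\big(1,\ \sqrt\gamma,\ \sqrt{\gamma/(1-\gamma)}\big)^T$$

has Rayleigh quotient $\gamma$ and makes an angle $O(\sqrt\gamma)$ with $\mathscr S$. Its second component is nonzero, so the system (1) is nonsingular, and the step leads to $\mathscr S'=\operatorname{span}\{e_2\}$. By continuity and Theorem 3.5, an open set of nearby starts converges to $\mathscr S'$. The alternative $\mathscr S'$ in Theorem 3.7 therefore cannot be omitted.

A close pair also occurs in the second experiment of [9] with the Wilkinson matrix. There the spectrum is split between two eigenvalues near $8.0389$ with $\gamma\approx7\times10^{-9}$. The adjacent eigenvalues are approximately $7.004$ and $9.211$, so Theorem 3.7 applies with $g=1$. The residual threshold is then $0.5$, compared with $\gamma/2\approx3.5\times10^{-9}$.

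## 5. Conclusions

The role of the gap in the local theory of the MBNM can be summarized as follows.

1. Separation of the spectra is not needed for cubic convergence from all nearby starts. The exact requirement is (A2\*), which always holds at either end of the spectrum. No damping and no knowledge of the multiplicities are required.
2. The residual threshold is $\gamma_*/2$, where $\gamma_*$ measures distances between distinct eigenvalues only. This threshold and the factor in (7) are sharp.
3. With one shared eigenvalue at an arbitrary position, the angle to the solution set still tends to zero Q-quadratically for almost every nearby start. With two shared eigenvalues, a uniform superlinear estimate can fail.
4. A single close pair of simple eigenvalues does not shrink the region of almost sure convergence, provided that either member of the pair is accepted in the limit.

When (A2\*) fails, we have proved convergence to the set $\mathscr M$ for almost every nearby start, but not convergence of the iterates to one element of it. Also, the systems (1) become ill conditioned near a shared eigenvalue, although under (A2\*) their exact solutions remain small. The effects of rounding errors and of inexact solvers are not covered by this analysis.
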